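# Audit One Number, Learn the Rest: Optimal Oracle Cost for Accuracy-Target Model Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

A model cascade labels a dataset with a cheap proxy and calls an expensive oracle on some of the records. BARGAIN, by Zeighami, Shankar and Parameswaran, proves that a cascade can meet an accuracy target $T$ with probability $1-\delta$, but gives no bound on its cost. We present HAGGLE, which has the same finite-sample guarantee and also competes with the best routing rule in hindsight from any finite class $H$. With $n$ records and $B=\lfloor(1-T)n\rfloor$ allowed errors, its number of extra oracle calls is

$$O\Big(n\big(\ln(6/\delta)/B\big)^{1/3}+n\big(\ln|H|/B\big)^{1/2}\Big).$$

For $T\ge0.9$ and $\delta\le 0.1$, we prove a matching lower bound in all four parameters. When $\ln|H|=o(n^{1/3})$, we determine the exact leading constant, which does not depend on $H$. We also find the optimal rate, at a fixed target, for cascades with several proxies. No assumption is made on the labels or on the quality of the proxy.

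## 1 Introduction

Running a large language model on every record of a dataset is expensive. A cascade lowers the bill by keeping the answers of a smaller model, the *proxy*, on some records and sending the rest to the large model, the *oracle*. In an *accuracy target (AT) query*, the output must agree with the oracle on a fraction $T$ of the records with probability $1-\delta$, using as few oracle calls as possible.

BARGAIN [22] meets this requirement at every sample size, with one confidence threshold or one per predicted class. Its theorems concern accuracy alone, so calling the oracle on every record would satisfy them too. They leave open how close one can come to the cost of a cascade tuned with knowledge of all the labels. We call the gap the *excess cost*, and we determine its optimal worst-case value (Table 1).

| Method | Rules it selects from | Worst-case excess cost |
|---|---|---|
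| BARGAIN [22], PAC labeling [5] | thresholds | $\Omega(n)$ (Prop. 3.1) |
| HAGGLE | any finite class $H$ | $O(n^{2/3}+\sqrt{n\ln\lvert H\rvert})$, optimal |
| HAGGLE-S | $\ln\lvert H\rvert=o(n^{1/3})$ | $(c_*+o(1))\,n^{2/3}$, optimal constant |
| HAGGLE-M | $H$ with $K$ answer functions | $O(n^{2/3}\ln^{1/3}(2K)+\sqrt{n\ln\lvert H\rvert})$, optimal |

*Table 1: Overview of approaches, for fixed $T$ and $\delta$.*

**HAGGLE Overview.** Auditing a fraction $p$ of the proxy's answers costs $pn$ calls and leaves an uncertainty of about $\sqrt{B/p}$ errors. Removing an error costs up to about $n/B$ calls. Balancing these costs gives $nB^{-1/3}$. If the audit had to evaluate every rule, a union bound would multiply this by $\ln^{1/3}|H|$.

HAGGLE avoids that factor by certifying a single number, the error count of its own run. It learns which rule to follow mostly from records that it sends to the oracle anyway. Two rules differ only on records that one of them sends to the oracle, so these are the labels needed to compare them.

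**Contributions.**

- We add a cost bound against any finite class of rules to BARGAIN's AT guarantee (Theorem 3.2).
- We show that this bound is optimal up to an absolute constant (Theorem 4.1).
- We find the exact first-order excess cost. Classes with $\exp(o(n^{1/3}))$ rules cost no more than a single threshold (Theorem 4.2).
- We show that with several proxies, choosing *which answer to give* has a cube-root cost, while choosing *when to call the oracle* keeps its square-root cost (Theorem 4.3).

Sec. 2 sets up the problem, Sec. 3 presents HAGGLE, and Sec. 4 gives lower bounds and extensions. Secs. 5 and 6 cover parameters and related work. Proofs are in the appendix.

## 2 Background

### 2.1 Problem Definition

**Setup.** The dataset is $D=\{1,\dots,n\}$. Proxy answers and scores are known and free, as in [22]. Oracle labels are fixed and unknown, and each record has at least two possible labels. Let $e_i=1$ if the proxy and the oracle disagree on record $i$, and $e_i=0$ otherwise. Write $e(S)=\sum_{i\in S}e_i$.

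**AT Queries.** An algorithm calls the oracle adaptively, $C$ times in total, and outputs a label for every record. Queried records receive their oracle label. The output is *accurate* if it has at most $B=\lfloor(1-T)n\rfloor$ errors. We assume $B\ge1$ and put $\varepsilon=B/n$.

### 2.2 Model Cascade Framework

**Rules.** A *rule* is a set $h\subseteq D$ of records deferred to the oracle. Define

$$d_i(h)=\mathbb I[i\in h],\qquad y_i(h)=(1-d_i(h))\,e_i .$$

Its cost is $d(h)=\sum_i d_i(h)$ and its error count is $y(h)=\sum_i y_i(h)$. We extend all functions of rules linearly to distributions over rules. A *class* $H$ is a set of rules, fixed before any oracle call, that contains $\emptyset$ and $D$. A *threshold rule* defers the records whose score is at most some value.

**Excess Cost.** Our benchmark is

$$\mathrm{OPT}=\min\{d(\mu):\ \mu\text{ a distribution on }H,\ y(\mu)\le B\}.$$

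This is at most the cost of the cheapest accurate rule in $H$. An algorithm has *excess cost $R$* if, for every labeling,

$$\mathbb P(\text{output not accurate})\le\delta\qquad\text{and}\qquad \mathbb P(C>\mathrm{OPT}+R)\le\delta .$$

The first condition is the AT guarantee of [22]. Let $R^*(H)$ be the infimum of $R$ over all algorithms.

### 2.3 Statistical Tools

We use three known tools. The first two are proved in Appx. A.1.

**Lemma 2.1 (martingale Chernoff bound).** *Let $X_t\in[0,W]$ be adapted to a filtration, with conditional means $m_t$. Let $\tau\le n$ be a stopping time, $p\in(0,1]$ and $L>0$. Each of the following fails with probability at most $e^{-L}$:*

$$\sum_{t\le\tau}X_t\le(1+p)\sum_{t\le\tau}m_t+\frac{WL}p,\qquad \sum_{t\le\tau}X_t\ge(1-p)\sum_{t\le\tau}m_t-\frac{WL}p .$$

**Lemma 2.2 (online gradient ascent [23]).** *Let $\theta_1=0$, and let $\theta_{t+1}$ be $\theta_t+\gamma\xi_t$ clipped to $[0,b]$. For all $\tau$ and all $\theta\in[0,b]$,*

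$$\sum_{t\le\tau}(\theta-\theta_t)\xi_t\le \frac{b^2}{2\gamma}+\frac\gamma2\sum_{t\le\tau}\xi_t^2 .$$

**Lemma 2.3 (EXP4-IX; Neu [17, Theorem 2]).** *Consider $n$ rounds with two actions and $N\ge2$ experts who recommend actions. Losses lie in $[0,1]$ and may depend on past actions. Only the loss of the chosen action is revealed. For every $\delta'\in(0,1)$, with probability at least $1-\delta'$, the total loss of EXP4-IX exceeds that of the best expert by at most $4\sqrt{n\ln N}+(2\sqrt{n/\ln N}+1)\ln(2/\delta')$.*

## 3 HAGGLE for AT Queries

### 3.1 Warm-up: The Cost of Certifying a Threshold

BARGAIN's AT variants and PAC labeling certify that a threshold rule is itself accurate. Errors corrected during sampling do not count toward that certificate, and this can be expensive.

**Proposition 3.1.** *Let $B\le n/4$, and let all records have the same proxy answer and distinct scores. Suppose a method returns a threshold rule $h$, queries all of $h$, and satisfies $\mathbb P(y(h)\le B)\ge1-\delta$ on every labeling. Then on some labeling with $\mathrm{OPT}=0$, it has $\mathbb P(C>n/10)\ge1-5\delta/3$.*

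Only one predicted class occurs here, so the proposition also covers per-class thresholds.

### 3.2 Auditing, Pricing and Routing

Set

$$L=\ln\frac6\delta,\qquad p=\max\Big\{\Big(\frac LB\Big)^{1/3},\Big(\frac{\ln|H|}B\Big)^{1/2}\Big\}.$$

If $p>1/10$, HAGGLE queries every record. Otherwise it sets

$$k=\lfloor p(1-2p)B\rfloor,\qquad \Lambda=pn/k,\qquad W=2\Lambda/p,$$

and makes one pass over $D$ in uniformly random order. We write $d_t,y_t,e_t$ for the quantities of the $t$-th record in this order. The pass has three components.

**Auditing.** Each proxy answer that would be kept is checked with probability $p$. After $k$ caught errors, the oracle labels all remaining records.

**Pricing.** An error is charged $\lambda_t\in[0,\Lambda]$ oracle calls. The price rises when errors are caught faster than $k/n$ per record, and falls otherwise.

**Routing.** Exponential weights over $H$ minimize the priced loss $\ell_t(h)=d_t(h)+\lambda_ty_t(h)$.

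> **Algorithm 1: HAGGLE.** Let $w_1$ be uniform on $H$ and $\theta_1=0$. For $t=1,\dots,n$:
>
> 1. Set $\lambda_t=\Lambda\theta_t$. Independently draw $h_t\sim w_t$ and $a_t\sim\mathrm{Bernoulli}(p)$.
> 2. Set $Z_t=\max\{d_t(h_t),a_t\}$. Call the oracle if $Z_t=1$, and keep the proxy's answer otherwise.
> 3. Set $q_t=p+(1-p)d_t(w_t)$ and $\hat\ell_t(h)=d_t(h)+\lambda_ty_t(h)Z_t/q_t$.
> 4. Set $w_{t+1}(h)\propto w_t(h)\exp(-\hat\ell_t(h)/W)$.
> 5. Set $V_t=a_ty_t(h_t)$ and $\xi_t=(n/k)V_t-1$. Let $\theta_{t+1}$ be $\theta_t+(\sqrt k/n)\xi_t$ clipped to $[0,1]$.
> 6. If $V_1+\dots+V_t=k$, query all remaining records and stop.

Steps 3 and 5 use the label only when it has been queried.

### 3.3 Guarantees and Proof Overview

**Theorem 3.2.** *For every labeling, class $H$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the output of HAGGLE is accurate and*

$$C\le \mathrm{OPT}+60\,n\max\Big\{\Big(\frac{\ln(6/\delta)}B\Big)^{1/3},\Big(\frac{\ln|H|}B\Big)^{1/2}\Big\}.$$

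Accuracy follows from the audit alone. For cost, the price updates account for the records queried after an early stop, and the random order keeps the benchmark's errors on schedule.

The key step concerns routing. Importance weighting multiplies the variance by $1/q_t$. But the variance of the loss *across rules* contains a factor $d_t(w_t)\le q_t$, which cancels it. Routing can therefore use a large learning rate, and $\ln|H|$ stays out of the cube root.

**Discussion.** With one threshold for each of $r$ predicted classes, $|H|\le(1+n/r)^r$. For fixed $T$ and $\delta$, the excess cost is then $O(n^{2/3}+\sqrt{rn\ln(1+n/r)})$, measured against thresholds tuned *jointly*. BARGAIN's per-class variant instead requires each class to meet the target separately. For a class of VC dimension $v$, Sauer's lemma gives $\ln|H|\le v\ln(en/v)$.

## 4 Optimality and Extensions

Our lower bounds hold for all adaptive algorithms, including those that overrule the proxy on unqueried records. Below, $c_0>0$ and $B_0$ are absolute constants.

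### 4.1 Lower Bounds

**Theorem 4.1.** *Let $T\ge0.9$, $\delta\le0.1$ and $B\ge B_0$.*

*(a) Every class has $R^*(H)\ge c_0n\min\{1,(\ln(1/\delta)/B)^{1/3}\}$.*

*(b) For every $N\ge2$, some class with $|H|\le N$ has $R^*(H)\ge c_0n\min\{1,(\ln N/B)^{1/2}\}$.*

*Together with Theorem 3.2, this gives, with absolute constants,*

$$\max_{|H|\le N}R^*(H)=\Theta\Big(n\min\Big\{1,\ \Big(\frac{\ln(1/\delta)}B\Big)^{1/3}+\Big(\frac{\ln N}B\Big)^{1/2}\Big\}\Big).$$

### 4.2 HAGGLE-S: The Exact Constant

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\delta)$.

**Theorem 4.2.** *Fix $T\in(1/2,1)$ and $\delta\in(0,1/2)$. For every sequence of classes with $\ln|H_n|=o(n^{1/3})$,*

$$R^*(H_n)=(c_*+o(1))\,n^{2/3},\qquad c_*=(2z)^{2/3}\Big(\frac T{1-T}\Big)^{1/3}.$$

For $T=0.9$ and $\delta=0.1$, we get $c_*\approx3.9$. By Theorem 4.1(b), the exponent $1/3$ in the condition on $H_n$ cannot be increased.

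The algorithm estimates the total error count $e(D)$ first, and then searches for enough errors to correct. To keep the estimate's variance small, it stratifies using a roughly optimal rule. Fix $c>c_*$ and set

$$s=\lceil cn^{2/3}\rceil,\quad \Delta=\varepsilon s/2,\quad n_1=\lceil n^{0.7}\rceil,\quad \zeta=n^{-1/12},\quad \Lambda=2/\varepsilon .$$

> **Algorithm 2: HAGGLE-S.**
>
> 1. *Stratify.* Query $\lceil\sqrt n\rceil$ uniform samples, drawn with replacement. Among distributions on $H$ with empirical error rate at most $\varepsilon+\zeta$, let $\phi$ have the least empirical cost. Put each record $i$ in a set $J$ independently with probability $d_i(\phi)$. Later steps treat these samples as unqueried.
> 2. *Estimate.* Split a uniformly random order of $D$ into blocks $S_1,S_2,S_3$ of sizes $n_1$, $s$ and $n'=n-n_1-s$. Query $S_1\cap J$ and $S_2$. Set
> $$\hat E=\tfrac n{n_1}e(S_1\cap J)+\tfrac ns e(S_2\setminus J),\qquad Q=\hat E+\Delta-B,\qquad Q'=Q-e(S_1\cap J)-e(S_2).$$
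> 3. *Search.* Run EXP4-IX on $S_3$ with experts $H$. Querying ($Z_t=1$) has loss $1-\lambda_te_t$ and skipping has loss $0$, both rescaled affinely to $[0,1]$. Start from $\lambda_1=0$, and let $\lambda_{t+1}$ be $\lambda_t+n^{-1/2}(Q'/n'-e_tZ_t)$ clipped to $[0,\Lambda]$.
> 4. *Finish.* Query uniformly random unqueried records until Steps 2–4 have found at least $Q$ errors or no record remains. Keep the proxy's answer elsewhere.

### 4.3 HAGGLE-M: Multiple Proxies

With several proxies, a rule is a pair $h=(f,g)$. The *answer function* $f$ assigns a label to each record, for example by selecting a proxy for each predicted class. The set $g$ contains the deferred records. Let $e_i(f)$ indicate that $f$ is wrong on $i$, and put $d_i(h)=\mathbb I[i\in g]$ and $y_i(h)=(1-d_i(h))e_i(f)$. A class must contain a rule with $g=D$. The definitions of $\mathrm{OPT}$ and $R^*$ are unchanged.

Suppose $H$ uses $K$ answer functions. HAGGLE-M is Algorithm 1 with three changes.

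- It uses $p=\max\{((L+\ln K)/B)^{1/3},\ \sqrt{n\ln|H|}/B\}$.
- On an unqueried record, it outputs the answer of $h_t$.
- It uses nested weights $w_t(f,g)=w_t(f)\,w_t(g\mid f)$, both factors initially uniform. With $\eta=\varepsilon/W$ and $m_t(f)=-\eta^{-1}\ln\sum_gw_t(g\mid f)e^{-\eta\hat\ell_t(f,g)}$, the updates are

$$w_{t+1}(g\mid f)\propto w_t(g\mid f)e^{-\eta\hat\ell_t(f,g)},\qquad w_{t+1}(f)\propto w_t(f)e^{-p\,m_t(f)/W}.$$

**Theorem 4.3.** *(a) With probability at least $1-\delta$, the output of HAGGLE-M is accurate and $C\le\mathrm{OPT}+60pn$.*

*(b) Under the conditions of Theorem 4.1, for every $K\ge2$, some class with at most $K$ answer functions and at most $K+1$ rules has $R^*(H)\ge c_0\min\{B,\,B^{2/3}\ln^{1/3}K\}$.*

Combine this with Theorem 4.1, for fixed $T\ge0.9$, any $\delta\le0.1$ and $N>K$. The worst-case excess cost over classes with at most $K$ answer functions and $N$ rules is

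$$\Theta_T\Big(\min\big\{n,\ n^{2/3}\ln^{1/3}(K/\delta)+\sqrt{n\ln N}\big\}\Big).$$

## 5 Parameter Setting

**Audit Rate.** All parameters of Algorithm 1 are functions of $n,T,\delta$ and $|H|$. It needs no threshold grid and no sampling budget. We have not optimized the constant 60, so Theorem 3.2 is informative about cost only for large $B$.

**Running Time.** For per-class thresholds, $w_t$ is a product over predicted classes. Each step rescales a prefix and a suffix of one factor, so a segment tree gives $O(n\log n)$ arithmetic operations in total. A general class takes $O(n|H|)$.

## 6 Related Work

**Cascades with Guarantees.** SUPG [14] gives asymptotic guarantees for precision and recall. BARGAIN [22] gives finite-sample guarantees and also treats accuracy. PAC labeling [5] independently certifies a threshold for the same objective. Later work handles sequences of cheaper tasks [19], several annotation sources [21], joint threshold selection [11], and cost-aware stopping for precision and recall targets [15]. To our knowledge, none of these bounds the total number of oracle calls relative to the best rule in hindsight, or proves a matching lower bound.

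**Sampling Inspection.** Inspecting at a fixed rate, and switching to full inspection when too many defects appear, goes back to Dodge [8] and to Wald and Wolfowitz [20]. Our audit is this idea. Chernoff and Ray [7] study Bayesian inspection of a finite lot.

**Learning with Partial Feedback.** Seeing a label only upon deferral is the apple tasting model [10], whose unconstrained regret is known to grow as a square root [18]. Our routing step adapts EXP4 [2]. Cube-root rates arise when labels must be bought [6], and nested exponential weights appear in [16]. Gangrade et al. [9] trade mistakes against abstentions, but compare only with rules that make no mistakes.

Pricing a budget through a dual learner, and the treatment of early stopping, come from bandits with knapsacks [1, 3, 13]. There, the learner observes what it consumes. Here the budget is consumed by errors that are never seen. Our contribution is to show that paying for this hidden budget and learning the rule have *additive* costs, and to determine both.

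## 7 Conclusion

We determined the optimal worst-case oracle cost of AT queries relative to a finite class of rules, including the leading constant for classes of moderate size. The results are theoretical: we ran no experiments, and we do not treat precision or recall targets. Two gaps remain. With several proxies, our bounds do not match in their dependence on $1-T$. For per-class thresholds, the upper bound in Sec. 3.3 has a logarithm that the construction in Theorem 4.1(b) does not force.

## A Proofs

Throughout, $\mu$ is a fixed distribution attaining $\mathrm{OPT}$.

### A.1 Tools and Warm-up

*Proof of Lemma 2.1.* By convexity, the conditional mean of $e^{\pm pX_t/W}$ is at most $\exp((e^{\pm p}-1)m_t/W)\le\exp((\pm p+p^2)m_t/W)$. So $\exp\big(\sum_t(\pm pX_t-(\pm p+p^2)m_t)/W\big)$ is a supermartingale. Apply Markov's inequality at time $\tau$. ∎

*Proof of Lemma 2.2.* Sum $(\theta_{t+1}-\theta)^2\le(\theta_t-\theta)^2-2\gamma(\theta-\theta_t)\xi_t+\gamma^2\xi_t^2$ over $t\le\tau$. ∎

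*Proof of Prop. 3.1.* Place exactly $B$ errors, all among the $\lceil n/2\rceil$ highest scores. Then $\mathrm{OPT}=0$, and at least $n/4$ of these records are correct. Choose one of the correct ones, $j$, uniformly, and form a second labeling by making it an error.

Consider a run on the first labeling with $C\le n/10$. Its threshold rule contains none of the $\lceil n/2\rceil$ highest scores, and the run misses $j$ with probability at least $3/5$. In that case the run on the second labeling is identical and has $y(h)=B+1$. Hence $\frac35\mathbb P(C\le n/10)\le\delta$. ∎

### A.2 HAGGLE

If $p>1/10$, then $C=n\le10pn$ and Theorem 3.2 holds. So assume $p\le1/10$. Since $p^3B\ge L\ge1$, we have

$$k\ge(1-3p)pB\ge\frac{0.7}{p^2},\qquad 1\le\Lambda\le\frac1{(1-3p)\varepsilon}\le\frac3{2\varepsilon},\qquad \frac{WL}p\le Wp^2B\le3pn. \tag{1}$$

Let $\tau$ be the last step of the loop. Unmarked sums run over $t\le\tau$. Let $\mathbb E_t$ condition on the whole order and on all draws before step $t$. We have $\mathbb E_tZ_t=q_t\ge\max\{p,d_t(w_t)\}$, so $\hat\ell_t(h)\in[0,W]$ and $\mathbb E_t\hat\ell_t(h)=\ell_t(h)$.

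**Lemma A.1 (routing).** *There are variables $M_t\in[0,W]$, determined by the order and the draws up to step $t$, such that*

$$\mathbb E_tM_t\ge(1-p)\ell_t(w_t)-p, \tag{R1}$$

$$(1-p)\sum M_t\le\sum\hat\ell_t(h)+6pn\quad\text{for all }h\in H. \tag{R2}$$

*Proof.* Let $\eta=1/W$ and $M_t=-\eta^{-1}\ln\sum_hw_t(h)e^{-\eta\hat\ell_t(h)}$. Telescoping gives $\sum M_t\le\sum\hat\ell_t(h)+W\ln|H|$. Since $\ln|H|\le p^2B$, (1) gives (R2).

Apply $e^x\le1+x+x^2$, valid for $x\le1$, to $x=\eta(\hat\ell_t(w_t)-\hat\ell_t(h))$. This gives

$$M_t\ge\hat\ell_t(w_t)-\eta\operatorname{Var}_{h\sim w_t}\hat\ell_t(h). \tag{2}$$

Write $d=d_t(w_t)$. The loss $\hat\ell_t(h)$ equals $1$ if $h$ defers and $\lambda_te_tZ_t/q_t$ otherwise. So its variance is at most $d(1-d)(1+\lambda_t^2e_tZ_t/q_t^2)$. Since $d\le q_t$, the conditional mean of this bound is at most

$$\tfrac14+\lambda_t^2(1-d)e_t=\tfrac14+\lambda_t^2y_t(w_t).$$

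Finally, $\eta\le p/2$ and $\eta\lambda_t\le p/2$, which gives (R1). ∎

*Proof of Theorem 3.2.* We use six events. Each fails with probability at most $e^{-L}=\delta/6$.

**Step 1: accuracy.** The output has at most $Y=\sum y_t(h_t)$ errors. Given the past and $h_t$, the mean of $V_t$ is $p\,y_t(h_t)$. By Lemma 2.1 (event 1),

$$(1-p)pY\le\sum V_t+L/p\le k+p^2B\le(1-p)pB.$$

Thus $Y\le B$.

**Step 2: pricing.** Since $\sum V_t\le k$, we have $\sum\xi_t^2\le n^2/k+n\le2n^2/k$. So the bound in Lemma 2.2 is at most $1.5n/\sqrt k\le2pn$.

If $\tau<n$, then $\sum\xi_t=n-\tau$, and we take $\theta=1$ in that lemma. If $\tau=n$, we take $\theta=0$. In both cases $n-\tau\le\sum\theta_t\xi_t+2pn$. Put $U=\sum\theta_t$ and $X_t=Z_t+\lambda_tV_t/p\in[0,W]$. Then

$$C=\sum Z_t+n-\tau\le\sum X_t-U+2pn. \tag{3}$$

**Step 3: routing.** Let $G=\sum\ell_t(w_t)$ and $G^*=\sum\ell_t(\mu)$. Note that $G^*\le n+\Lambda B\le2.5n$ and $\mathbb E_tX_t\le\ell_t(w_t)+p$. Lemma 2.1, (1) and (R1) give events 2–4:

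$$\sum X_t\le(1+p)G+4.1pn,\qquad \sum M_t\ge(1-p)^2G-4pn,\qquad \sum\hat\ell_t(\mu)\le(1+p)G^*+3pn.$$

Average (R2) over $\mu$ and use the last two inequalities:

$$(1-3p)G\le(1+p)G^*+13pn\le G^*+15.5pn.$$

In particular $G\le6n$, so $(1+p)G\le G^*+39.5pn$. With (3),

$$C\le G^*-U+46pn\le\mathrm{OPT}+\Lambda\sum\theta_ty_t(\mu)-U+46pn. \tag{4}$$

**Step 4: random order.** Now use the filtration that reveals the order one record at a time, together with the algorithm's draws. Then $\theta_t$ is predictable. The conditional mean of $y_t(\mu)$ is the average $\bar y_t$ of these values over positions $t,\dots,n$. The sequence $\bar y_t$ is a martingale with $\bar y_1\le\varepsilon$.

Let $n_0=\lceil pn\rceil\le2pn$ and $t_0=n-n_0+1$. The mean of a convex function of a sample sum is no larger without replacement than with replacement [12, Theorem 4]. Hence $\mathbb E\,e^{pn_0\bar y_{t_0}}\le e^{(p+p^2)\varepsilon n_0}$. By Doob's maximal inequality,

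$$\mathbb P\Big(\max_{t\le t_0}\bar y_t>(1+2p)\varepsilon\Big)\le e^{-p^2\varepsilon n_0}\le e^{-L}.$$

Event 5 is that this maximum is at most $(1+2p)\varepsilon$. On it, positions $t\ge t_0$ contribute at most $n_0(1+2p)\varepsilon\le2.4pB$ to $\sum\theta_ty_t(\mu)$. Applying Lemma 2.1 to the earlier positions (event 6) gives

$$\sum\theta_ty_t(\mu)\le(1+p)(1+2p)\varepsilon U+L/p+2.4pB\le\varepsilon U+6pB.$$

By (1), $\Lambda\varepsilon\le1+5p$ and $\Lambda B\le1.5n$. So $\Lambda\sum\theta_ty_t(\mu)\le U+14pn$, and (4) gives $C\le\mathrm{OPT}+60pn$. ∎

### A.3 Lower Bounds

We may assume that no record is queried twice. We draw the labeling at random. A guarantee that holds for every labeling also holds on average. Let $\mathbb P_\beta$ make the $e_i$ independent Bernoulli$(\beta)$ variables, with one fixed alternative label for each record.

**Lemma A.2.** *For $\beta\le1/2$ and any integer $0\le s\le n$,*

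$$\mathbb P_\beta(C\le s\text{ and the output is accurate})\le\mathbb P(\mathrm{Bin}(n-s,\beta)\le B).$$

*Proof.* Condition on the algorithm's randomness and the answers it received. The unqueried $e_i$ remain independent Bernoulli$(\beta)$. Any output on such a record is wrong with probability at least $\beta$, independently across records. ∎

*Proof of Theorem 4.1(a).* Let

$$\kappa=\tfrac1{100}\min\{1,(\ln(1/\delta)/B)^{1/3}\},\qquad s=\lfloor\kappa n/4\rfloor,\qquad \beta_0=(1-\kappa)\varepsilon,\qquad\beta_1=(1+\kappa)\varepsilon.$$

Suppose an algorithm has excess cost below $\kappa n/4$.

If $e(D)\le B$, then $\mathrm{OPT}=0$. Bernstein's inequality therefore gives $\mathbb P_{\beta_0}(C>s)\le\delta+e^{-\kappa^2B/2}$. Also $(n-s)\beta_1\in[(1+\kappa/2)B,2B]$, so Lemma A.2 and the Chernoff bound give $\mathbb P_{\beta_1}(C\le s)\le\delta+e^{-\kappa^2B/16}$.

The event $\{C\le s\}$ depends only on the algorithm's randomness and on $s$ independent Bernoulli answers. The KL divergence between their two laws is at most

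$$\frac{s(\beta_1-\beta_0)^2}{\beta_1(1-\beta_1)}\le2\kappa^3B.$$

The Bretagnolle–Huber inequality [4] states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$. It gives

$$\tfrac12\le2\delta e^{2\kappa^3B}+2e^{-\kappa^2B/16+2\kappa^3B}.$$

The first term is at most $2\delta^{1-2\cdot10^{-6}}<1/4$. The second is at most $2e^{-\kappa^2B/25}$. This is below $1/4$ for large $B_0$, because $\kappa^2B\ge10^{-4}B^{1/3}$. We have a contradiction. ∎

*Proof of Theorem 4.1(b).* Let $r=\min\{B,\lfloor\log_2N\rfloor-1\}$, and take $B_0\ge1000$. If $r<1000$, then $N$ is bounded and the claim follows from (a). So assume $r\ge1000$.

Form $r$ pairs of disjoint cells, each cell of size $m=\lfloor n/(2r)\rfloor$. Since $r\le B\le n/10$, we have $rm\ge0.4n$. Let $H$ consist of $\emptyset$, $D$, and the $2^r$ rules that keep the proxy on one cell of each pair and defer everything else. Use $\mathbb P_\beta$ with

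$$\Delta=\sqrt{rB}/12,\qquad \beta=(B+2\Delta)/(rm)\le1/2.$$

Let $X,X'$ be the error counts of the two cells in a pair. Their difference has variance $\sigma^2=2m\beta(1-\beta)\ge B/r\ge1$. Its fourth moment is at most $\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X-X'|\ge\sigma/2$. Hence

$$\mathbb E\min\{X,X'\}\le m\beta-\tfrac14\sqrt{B/r},\qquad \operatorname{Var}\min\{X,X'\}\le2m\beta.$$

So the error count of the best of the $2^r$ rules has mean at most $B-\Delta$ and variance at most $3B$. By Chebyshev's inequality, $\mathrm{OPT}\le n-rm$ with probability at least $1-432/r$.

Suppose an algorithm has excess cost $\Delta/\beta$, and let $s=\lfloor n-rm+\Delta/\beta\rfloor$. It is then accurate with $C\le s$ with probability at least $0.8-432/r$. But $(n-s)\beta\in[B+\Delta,2B]$, so Lemma A.2 bounds this probability by $2B/\Delta^2=288/r$. This is impossible for $r\ge1000$. Therefore $R^*(H)\ge\Delta/\beta\ge n\sqrt{r/B}/35$. ∎

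### A.4 The Exact Constant

Write $\alpha=1-T$, so that $\varepsilon\to\alpha<1/2$.

*Proof of Theorem 4.2, lower bound.* Suppose that excess cost $cn^{2/3}$ is achievable for infinitely many $n$, where $c>0$. Let

$$s=\lfloor cn^{2/3}\rfloor,\qquad\beta_0=\varepsilon-n^{-0.4},\qquad\beta_1=\frac{B+n^{0.6}}{n-s}.$$

Under $\mathbb P_{\beta_0}$, $\mathrm{OPT}=0$ with probability $1-o(1)$. Together with Lemma A.2, this gives

$$\mathbb P_{\beta_0}(C>s)+\mathbb P_{\beta_1}(C\le s)\le2\delta+o(1).$$

The left side is the total error of a test between $\beta_0$ and $\beta_1$ that uses $s$ Bernoulli samples. By the Neyman–Pearson lemma, the best such test thresholds their sum. We have

$$\frac{\sqrt s\,(\beta_1-\beta_0)}{\sqrt{\alpha T}}\to\kappa:=c^{3/2}\sqrt{\alpha/T}.$$

By the central limit theorem, the total error of the best test tends to $2\Phi(-\kappa/2)$. Thus $\kappa\ge2z$, which means $c\ge c_*$. ∎

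*Proof of Theorem 4.2, upper bound.* Fix $c'>c>c_*$ and an arbitrary sequence of labelings. We show that the probabilities of an inaccurate output and of $C>\mathrm{OPT}+c'n^{2/3}$ both have limit superior below $\delta$. Applying this to worst-case labelings gives $R^*(H_n)\le c'n^{2/3}$ for all large $n$. The symbols $O_P$ and $o_P$ denote orders in probability.

**Step 1: the stratum.** By Hoeffding's inequality, all empirical cost and error rates are within $\zeta$ of the true rates, except with probability $4|H_n|e^{-2n^{1/3}}=o(1)$. In that case $\mu$ is empirically feasible, so $d(\phi)\le\mathrm{OPT}+2\zeta n$ and $y(\phi)\le B+2\zeta n$. After rounding, with probability $1-o(1)$,

$$|J|\le\mathrm{OPT}+3\zeta n,\qquad e(D\setminus J)\le B+3\zeta n.$$

Fix any sequence of such sets $J$. Each block $S_j$ is a uniform subset of $D$. So a sum of fixed values in $[0,1]$ over a block is within $O_P(\sqrt n)$ of its mean. Since $\zeta n_1=o(n^{2/3})$,

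$$|S_1\cap J|\le\tfrac{n_1}n\mathrm{OPT}+o_P(n^{2/3}),\qquad e(S_1\setminus J)\le\varepsilon n_1+o_P(n^{2/3}). \tag{5}$$

**Step 2: the estimate.** The first term of $\hat E$ has mean $e(J)$ and standard deviation at most $n/\sqrt{n_1}=o(n^{2/3})$. The second is a scaled hypergeometric variable with mean $e(D\setminus J)$.

Pass to any subsequence on which $e(D\setminus J)/n$ converges, say to $\beta\le\alpha$. By the hypergeometric central limit theorem, or by Chebyshev's inequality if $\beta=0$, the quantity $(\hat E-e(D))/n^{2/3}$ converges to a centered normal law. Its variance is $\beta(1-\beta)/c\le\alpha T/c$. Moreover,

$$\Delta/n^{2/3}\to\alpha c/2>z\sqrt{\alpha T/c}.$$

So each of the events $\hat E<e(D)-\Delta$ and $\hat E>e(D)+\Delta$ has probability with limit superior below $\delta$.

Outside the first event, $Q\ge e(D)-B$, so the output is accurate. It remains to bound the cost outside the second event. There,

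$$Q\le e(D)-B+\varepsilon s. \tag{6}$$

**Step 3: the search.** Index $S_3$ by $t=1,\dots,n'$, and let sums run over this range. Put $v_t=e_td_t(\mu)$ and $F=\sum v_t$. Then $F=e(S_3)-\sum y_t(\mu)\ge e(S_3)-\varepsilon n'-O_P(\sqrt n)$. By (6), (5) and $B-\varepsilon s=\varepsilon(n_1+n')$,

$$Q'\le e(S_3)+e(S_1\setminus J)-\varepsilon(n_1+n')\le F+o_P(n^{2/3}). \tag{7}$$

Let $u=Q'/n'$, which is $O(1)$. Let $m=\max\{0,Q'-\sum e_tZ_t\}$ be the shortfall after the search. Lemmas 2.2 and 2.3 give, respectively,

$$\Lambda m\le\sum\lambda_t(u-e_tZ_t)+O(\sqrt n),$$

$$\sum Z_t(1-\lambda_te_t)\le\sum d_t(\mu)(1-\lambda_te_t)+O_P\big(\sqrt{n\ln|H_n|}\big).$$

Adding these yields

$$\sum Z_t+\Lambda m\le\sum d_t(\mu)+\sum\lambda_t(u-F/n')+\sum\lambda_t(F/n'-v_t)+o_P(n^{2/3}).$$

By (7), the second sum on the right is at most $o_P(n^{2/3})$.

For the third sum, condition on $S_1$ and $S_2$, and let $\bar v_t$ be the average of $v_t,\dots,v_{n'}$. Then $\sum\lambda_t(\bar v_t-v_t)$ is a martingale with bounded increments, so it is $O_P(\sqrt n)$. Also $\mathbb E|F/n'-\bar v_t|\le(n'-t+1)^{-1/2}$, and these bounds add up to $O(\sqrt n)$. So the third sum is $O_P(\sqrt n)$, and

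$$\sum Z_t+\Lambda m\le\tfrac{n'}n\mathrm{OPT}+o_P(n^{2/3}). \tag{8}$$

**Step 4: the finish.** While fewer than $Q$ errors have been found, (6) shows that more than $B-\varepsilon s\ge\varepsilon n/2$ remain. So each call finds an error with probability at least $1/\Lambda$. The number of calls is dominated by a sum of $\lceil m\rceil=O(n)$ independent geometric variables of mean $\Lambda$. It is therefore at most $\Lambda m+O_P(\sqrt n)$.

Adding the initial samples, (5), the $s$ calls on $S_2$, and (8) gives $C\le\mathrm{OPT}+s+o_P(n^{2/3})$. ∎

### A.5 Multiple Proxies

*Proof of Theorem 4.3(a).* The proof of Theorem 3.2 uses the weights only through Lemma A.1, and (1) still holds. So it suffices to verify (R1) and (R2) for $M_t=\sum_fw_t(f)m_t(f)\in[0,W]$. The choice of $p$ gives $\ln K\le p^3B$ and $\ln|H|\le\varepsilon p^2B$.

For $h=(f,g)$, telescoping the inner weights gives

$$\sum m_t(f)\le\sum\hat\ell_t(h)+W\ln|H|/\varepsilon\le\sum\hat\ell_t(h)+3pn.$$

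Telescoping the outer weights, with $e^{-x}\le1-(1-p)x$ for $x\in[0,p]$, gives

$$(1-p)\sum M_t\le\sum m_t(f)+W\ln K/p\le\sum m_t(f)+3pn.$$

Together these prove (R2).

For (R1), let $d_f$ be the probability of deferring record $t$ under $w_t(\cdot\mid f)$. Under this distribution, the variance of $\hat\ell_t(f,\cdot)$ is at most $\frac14+d_f\Lambda^2Z_t/q_t^2$. Apply (2) to each $m_t(f)$, which is valid because $\eta W\le1$, and average over $f$. Since $\sum_fw_t(f)d_f\le q_t$,

$$\mathbb E_tM_t\ge\ell_t(w_t)-\eta\big(\tfrac14+\Lambda^2\big)\ge\ell_t(w_t)-p.$$

The last step uses $\eta=\varepsilon p/(2\Lambda)$ and $\varepsilon\Lambda\le3/2$. ∎

*Proof of Theorem 4.3(b).* Let $r=\min\{B,\lfloor\log_2K\rfloor\}$. If $r$ is below a sufficiently large absolute constant, Theorem 4.1(a) suffices. Otherwise set

$$\kappa=(r/B)^{1/3}/16,\qquad s=\lfloor\kappa B/2\rfloor,\qquad \nu=\lfloor2(1+\kappa)B\rfloor.$$

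Note that $\kappa^2B\ge r/256$.

Labels are $\pm1$. Split $\nu$ of the records into $r$ nearly equal cells, of sizes $m_j\le4B/r$. All other records have label $+1$. For $\sigma\in\{\pm1\}^r$, let $f_\sigma$ answer $\sigma_j$ on cell $j$ and $+1$ outside the cells. The class consists of all rules $(f_\sigma,\emptyset)$ and one rule that defers everything.

Draw $\sigma$ uniformly. Give each record of cell $j$ the label $\sigma_j$ with probability $1/2+\kappa$, independently. The error count of $f_\sigma$ has mean at most $(1-\kappa)B$ and variance at most $B$. So $\mathrm{OPT}=0$ with probability $1-O(1/r)$. An algorithm with excess cost $\kappa B/2$, cut off after $s$ calls, would then be accurate with probability at least $0.8-O(1/r)$. We show that this is impossible.

Given the algorithm's randomness and the answers so far, the $\sigma_j$ are independent. Let $b_j$ be their posterior means. An answer $a$ in cell $j$ changes only $b_j$, and changes it by

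$$\frac{2\kappa a(1-b_j^2)}{1+2\kappa ab_j},$$

which is at most $4\kappa$ in absolute value. Each $b_j$ is a martingale starting at $0$. So at the end, $\mathbb E\sum_jb_j^2\le16\kappa^2s\le r/512$.

With probability at least $1/2$, therefore, $\sum_jb_j^2\le r/256$. By Cauchy–Schwarz, this implies $\sum_jm_j|b_j|\le B/4$. For such a run, the conditional mean of the number of output errors is at least

$$\frac{\nu-s}2-\kappa\sum_jm_j|b_j|\ge B+\frac{\kappa B}4 .$$

The conditional variance of the errors inside the cells is at most $\sum_j(m_j/4+\kappa^2m_j^2)\le B+16\kappa^2B^2/r$, and the lower bound on the mean counts only these errors. By Chebyshev's inequality, such a run is accurate with conditional probability at most $16/(\kappa^2B)+256/r=O(1/r)$.

The overall probability of an accurate output is thus at most $1/2+O(1/r)$, a contradiction for large $r$. Hence $R^*(H)\ge\kappa B/2=r^{1/3}B^{2/3}/32$. ∎
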